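# A Sharp Condition on the Triggering Weight of the Cheng–Li Event-Triggered Consensus Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully distributed protocol of Cheng and Li multiplies the squared measurement error in its triggering function by a weight that grows linearly with the adaptive gains. We determine how far this weight can be reduced on connected undirected graphs, among positive, continuous, nondecreasing functions of the gain. Every unbounded weight works: it gives consensus without leakage, and ultimate boundedness with leakage on all edges. Every bounded weight fails, however large it is. For each stabilizable single-input agent with nonzero input vector, we construct a graph, adaptation rates, and symmetric initial data for which the network escapes to infinity in finite time, when agents triggered together broadcast together. Without leakage, a large constant weight can fail only if both the rates and the degrees are uneven, and a normalization by neighbors' degrees removes the gains from the triggering function.

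## I. Introduction

Event-triggered coordination saves communication by letting an agent stay silent while its measurement error is small compared with its disagreement with its neighbors [2]–[4]. The tolerated relative error is therefore the central design quantity. For single integrators with fixed unit weights, Nowzari and Cortés [3] allow the squared error to reach any fixed fraction below $1/4$ of the local mean-square disagreement, on every connected graph.

General linear agents usually need gains that depend on the Laplacian spectrum. Cheng and Li [1] avoided this dependence by combining event triggering with the adaptive edge gains $c_{ij}$ of [5]. They also inserted a weight $1+\delta c_{ij}$ into the triggering function, and singled this out as a distinctive feature of their design. As a result, the tolerated relative error falls like $c_{ij}^{-1/2}$.

Later adaptive designs use relative measurements [6], dynamic triggering variables [7], or edge-based events with a minimum inter-event time [8]. In [9], which has node-based gains, the threshold on the state error does not contain the gains. However, it is bounded by a decaying exponential and does not scale with the disagreement. These works give sufficient conditions. We know of no result showing that a relative threshold must shrink with the gains, or determining how slowly it may do so.

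This paper answers both questions for the protocol of [1] on connected undirected graphs. We replace $1+\delta c$ by a positive, continuous, nondecreasing function $\phi(c)$ and prove three results.

1. Any unbounded $\phi$ suffices, for example $\ln\ln(c+3)$.
2. No bounded $\phi$ suffices. For any stabilizable single-input agent with $B\ne0$, including the single integrator, some graph, adaptation rates, and initial data produce a finite escape time, with or without leakage. This is the main result. The initial data are symmetric, and simultaneous events are executed simultaneously.
3. Without leakage, a constant $\phi$ suffices if it exceeds either the largest ratio of adaptation rates or the largest ratio of adjacent degrees. Agents that know their neighbors' degrees can use a relative threshold that contains no gains.

Section II states the problem. Sections III, IV, and V prove these results in order, and Section VI concludes.

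## II. Problem Statement and Motivations

Consider $N\ge2$ agents

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\tag{1}$$

on a graph $\mathcal G$ with edge set $\mathcal E$, neighbor sets $\mathcal N_i$, and degrees $d_i$. A sum over $\mathcal E$ counts each edge once.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\mathcal G$ is undirected and connected, and $\phi:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

Let $P>0$ solve $PA+A^TP-PBB^TP+I=0$, and let $K=-B^TP$. If $t^i$ is the latest event of agent $i$, put

$$\tilde x_i=e^{A(t-t^i)}x_i(t^i),\qquad \hat e_i=K(\tilde x_i-x_i),\qquad p_{ij}=K(\tilde x_i-\tilde x_j).$$

The control law of [1] is

$$u_i=\sum_{j\in\mathcal N_i}c_{ij}p_{ij},\qquad \dot c_{ij}=\kappa_{ij}\big(-\varrho_{ij}c_{ij}+\|p_{ij}\|^2\big).\tag{2}$$

The rates $\kappa_{ij}>0$, leakages $\varrho_{ij}\ge0$, and initial gains $c_{ij}(0)\ge0$ are symmetric in $i,j$ and otherwise arbitrary. We study the triggering function

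$$f_i=\sum_{j\in\mathcal N_i}\phi(c_{ij})\|\hat e_i\|^2-\frac14\sum_{j\in\mathcal N_i}\|p_{ij}\|^2-\mu e^{-\nu t},\qquad \mu,\nu>0.\tag{3}$$

The choice $\phi(c)=1+\delta c$ gives the triggering function of [1].

All agents broadcast at $t=0$. Afterwards, all agents with $f_i\ge0$ broadcast simultaneously. The test is repeated at the same instant until every $f_i$ is negative. An agent broadcasts at most once per instant, since $\hat e_i=0$ implies $f_i<0$.

This defines a unique solution with locally finitely many events on a maximal interval $[0,t^*)$. We call it *Zeno-free* if $t^*=\infty$. The consensus error is $\xi_i=x_i-\frac1N\sum_jx_j$. Since $\sum_iu_i=0$, it satisfies $\dot\xi_i=A\xi_i+Bu_i$.

**Lemma 1.** If $\xi$ and the gains are bounded on $[0,t^*)$, then $t^*=\infty$. If also all $\varrho_{ij}=0$ and $\xi\in L^2$, then $\xi\to0$ and the gains converge.

*Proof.* Suppose $t^*<\infty$. The average state obeys $\dot{\bar x}=A\bar x$, so $x$, $\tilde x$, and the derivatives of $\hat e_i$ between events are bounded. An event requires $\|\hat e_i\|$ to exceed a fixed positive number. Hence there are finitely many events and the solution extends past $t^*$, a contradiction.

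Without leakage, bounded gains converge and $p_{ij}\in L^2$. Then $\xi,\dot\xi\in L^2$, so $\xi\to0$. ∎

Our problem is to find all $\phi$ for which the protocol works for every graph, every choice of rates, and every initial condition.

## III. Triggering Functions with Unbounded Weights

**Theorem 1.** Suppose that Assumption 1 holds and $\phi$ is unbounded.

(i) If all $\varrho_{ij}=0$, every solution is Zeno-free, $\xi\to0$, and the gains converge.

(ii) If all $\varrho_{ij}>0$, every solution is Zeno-free, and $\xi$ and the gains have an ultimate bound independent of the initial data.

*Proof.* Put

$$y_i=K\xi_i,\quad C_i=\sum_{j\in\mathcal N_i}c_{ij},\quad \Theta=\sum_{\mathcal E}\|p_{ij}\|^2,\quad S=\sum_{\mathcal E}\frac{c_{ij}}{\kappa_{ij}},\quad \psi=2N\mu e^{-\nu t}.$$

The symbols $\omega_0,\omega_1,\dots$ denote positive constants independent of the initial data. Since $y_i-y_j=p_{ij}-\hat e_i+\hat e_j$ and $\sum_iy_i=0$, connectivity and $f_i\le0$ give $\|y\|^2\le\omega_0(\Theta+\psi)$.

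Let $V_0=\sum_i\xi_i^TP\xi_i$. The Riccati equation and Young's inequality, used as in [1], [3], yield

$$\begin{aligned}\dot V_0&=-\|\xi\|^2+\|y\|^2-2\sum_{\mathcal E}c_{ij}(y_i-y_j)^Tp_{ij}\\&\le-\|\xi\|^2+\omega_0(\Theta+\psi)-\sum_{\mathcal E}c_{ij}\|p_{ij}\|^2+2\sum_iC_i\|\hat e_i\|^2.\end{aligned}\tag{4}$$

Because $\phi\to\infty$, for each $\epsilon>0$ there is $\omega_1$ such that

$$\frac{C_i}{\sum_{j\in\mathcal N_i}\phi(c_{ij})}\le\max_{j\in\mathcal N_i}\frac{c_{ij}}{\phi(c_{ij})}\le\epsilon S+\omega_1 .$$

By (3), the last term of (4) is then at most $(\epsilon S+\omega_1)(\Theta+\psi)$. With $\omega_2=\omega_0+\omega_1$, define

$$V_1=V_0+\sum_{\mathcal E}\frac{c_{ij}^2}{2\kappa_{ij}}-\frac\epsilon2S^2-\omega_2S+\omega_3 .$$

For small $\epsilon$ and large $\omega_3$, we have $V_1\ge1+V_0+\sum_{\mathcal E}c_{ij}^2/(4\kappa_{ij})$. Using $\dot S=\Theta-\sum_{\mathcal E}\varrho_{ij}c_{ij}$, we obtain

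$$\dot V_1\le-\|\xi\|^2-\sum_{\mathcal E}\varrho_{ij}c_{ij}^2+(\epsilon S+\omega_2)\Big(\psi+\sum_{\mathcal E}\varrho_{ij}c_{ij}\Big).$$

In case (i), $\dot V_1\le-\|\xi\|^2+\omega_4\psi V_1$. Since $\psi$ is integrable, $V_1$ is bounded and $\xi\in L^2$.

In case (ii), taking $\epsilon$ small enough gives $\dot V_1\le(\omega_4\psi-\omega_5)V_1+\omega_6$. Thus $V_1$ is bounded, with ultimate bound $2\omega_6/\omega_5$. Lemma 1 completes both cases. ∎

**Remark 1.** The proof in [1] dominates the error term at each instant by a constant multiple of $\Theta$, which uses the linear weight. Here that term is bounded by the derivative of a small quadratic in the gains, and the quadratic is absorbed into $V_1$.

## IV. Triggering Functions with Bounded Weights

**Theorem 2.** Let $(A,B)$ be stabilizable with $B\in\mathbf R^n\setminus\{0\}$, and let $\phi$ be positive, continuous, nondecreasing, and bounded. There are a connected undirected graph and rates $\kappa_{ij}>0$ with the following property. For all $\mu,\nu>0$ and every common leakage $\varrho_{ij}=\varrho\ge0$, some initial states and gains give $t^*<\infty$. On $[0,t^*)$ there are infinitely many events, and $\xi$ and the gains are unbounded.

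Together with Theorem 1, this gives an exact characterization.

**Corollary 1.** Let $(A,B)$ be as in Theorem 2, let $\phi$ be as in Assumption 1, and let $\varrho_{ij}=0$. The protocol (2), (3) achieves Zeno-free consensus for all connected undirected graphs, all rates, and all initial data if and only if $\phi$ is unbounded.

The mechanism is as follows. A slow node holds a broadcast value of size $\sigma$. This sets the thresholds of a chain of successively faster nodes, which oscillate about their predecessors. Each oscillation is tiny, but their mean squares add, as for martingale increments.

A delay line converts the resulting large time average into a spatial average that is large at every instant. The slow node counts this line among its neighbors, so its threshold exceeds $3\sigma$. It overshoots the origin, and $\sigma$ at least doubles. The proof must also show that adaptation preserves the required separation of speeds.

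We use two classical devices: a chain of first-order lags as a delay [10], and equitable partitions [11] to realize a reduced system on a graph.

### A. A Self-Exciting Cascade

The cascade has continuous, piecewise $C^1$ scalar signals $w,z_1,\dots,z_{\ell+m}$, where $\ell=2D+1$, and $z_0\equiv0$. Its time is $s$, and a prime denotes $d/ds$.

Nodes $1,3,\dots,2D-1$ are *oscillators*, and all other nodes $k\ge1$ are *filters*. The last $m$ filters form the *line*. Each signal has a locally finite set of events containing $0$, and a tilde denotes its value at its latest event. Put

$$\sigma=|\tilde w|,\qquad p_k=\tilde z_{k-1}-\tilde z_k,\qquad b_k=\beta(\tilde z_k^2+\sigma^2)^{1/2}.$$

Between event instants, the signals, the gains $g_k$, and a gain scale $q$ satisfy

$$|z_k'-g_kp_k|\le\eta^2\sigma,\qquad|w'+\eta\tilde w|\le\eta^2\sigma,\tag{5}$$

$$q'=\sigma^2/q,\qquad(qg_k)'=\kappa_kp_k^2/q.\tag{6}$$

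Filters have nominal threshold $h_k=0$. The oscillators and $w$ have nominal thresholds

$$h_k=\alpha(p_k^2+b_k^2)^{1/2},\qquad h_w=\alpha\Big(\sigma^2+\frac1m\sum_{k>\ell}\tilde z_k^2\Big)^{1/2}.\tag{7}$$

We require each sampling error, $|z_k-\tilde z_k|$ or $|w-\tilde w|$, to satisfy two conditions relative to its threshold $h$:

- Between event instants, it is at most $h+\eta^2\sigma$.
- At each of that signal's events $s>0$, it is at least $h-\eta^2\sigma(s^-)$. Here $h$ uses the values held when the event is decided, which may include earlier broadcasts at the same instant.

An *execution* is a family of signals with these properties and the following data.

**Algorithm 1.** Given a rational $\alpha\in(0,1/10]$ and $\eta,\Lambda>0$:

1) Set $\beta=\alpha^3/5$, $a=\beta^2/2$, $D=\lceil64/(\alpha a)^2\rceil$, and $R=2^{D+1}$.

2) Starting from $\bar g_0=1$, set for $1\le k\le\ell$
$$\underline g_k=10^3R^3\beta^{-4}\bar g_{k-1},\qquad\kappa_k=8\underline g_k^3/a^2,\qquad\bar g_k=5R^2\kappa_k .$$

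3) Set $M=4R\bar g_\ell^2$, $\gamma=(a/(2M))^{2/3}$, and $m=\lceil5M^2/(\gamma a)^2\rceil$. For $k>\ell$, set
$$\underline g_k=\gamma m,\qquad\kappa_k=m^3/(2M^2),\qquad\bar g_k=m .$$

4) Set $w(0)=\Lambda$, $q(0)=\Lambda/\sqrt\eta$, and $g_k(0)=(\kappa_ka^2)^{1/3}$. Start the oscillators at $\alpha\beta\Lambda/2$ and the filters at $0$.

An *epoch* is an interval from an event of $w$ to its next event, or to the end of the execution.

**Lemma 2.** There is $\eta>0$, depending only on $\alpha$, such that every execution satisfies the following throughout its domain.

- (P1) $|z_k|\le R\sigma$ for all $k$.
- (P2) $\underline g_k\le g_k\le\bar g_k$ for all $k\ge1$, and $g_j\le2g_k$ for $j,k>\ell$.
- (P3) Each event of $w$ after time $0$ multiplies $\sigma$ by a factor in $[2,R]$.

Moreover, $|w|\le R\sigma$, and every epoch has length at most $R/\eta$.

*Proof.* In this proof, $o(1)$ and $O(\cdot)$ refer to $\eta\to0$ with $\alpha$ fixed. They are uniform in $\Lambda$, in time, and over executions. Put $T=\eta^{-1/2}$.

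Properties (P1) and (P2) hold strictly at time $0$. Assume (P1)–(P3) before some time. We show that (P1) and (P2) hold with a fixed margin up to that time, and that an event of $w$ at that time satisfies (P3). Continuity and local finiteness of events then prove the lemma. Since $\sigma$ is nondecreasing, (P1) also gives $|\tilde z_k|\le R\sigma$.

*Step 1: Epochs are long and gains vary slowly.* We have $\alpha\sigma\le h_w\le R\sigma/2$, and $w$ moves in the direction of $-\tilde w$ at speed $(\eta+O(\eta^2))\sigma$. Hence $|w|\le R\sigma$, every epoch lasts at most $R/\eta$, and a completed epoch lasts at least $\alpha/(2\eta)$.

Since $(q^2)'=2\sigma^2$, an epoch ends with $q^2\ge\alpha\sigma(s^-)^2/\eta$. The initial data and (P3) therefore give

$$\frac{q'}q=\frac{\sigma^2}{q^2}\le\frac{R^2\eta}{\alpha},\qquad g_k'=\frac{\sigma^2}{q^2}\Big(\frac{\kappa_kp_k^2}{\sigma^2}-g_k\Big)=O(\eta).\tag{8}$$

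*Step 2: Oscillators never stall.* At an event $s_0$ of oscillator $k$, put

$$\sigma_0=\sigma(s_0^-),\qquad r=z_{k-1}(s_0)-z_k(s_0),\qquad b=\beta\big(z_k(s_0)^2+\sigma_0^2\big)^{1/2},$$

where $\sigma(0^-)=\Lambda$. We prove by induction over its events that

$$\beta\le|r|/b\le\alpha+\beta/2.\tag{9}$$

This holds at time $0$. Let $\tau=2R/(\beta\underline g_k)<1$. The interval $[s_0,s_0+\tau]$ contains at most one event of $w$. On it, therefore, $\sigma\le R\sigma_0$ and $|z_{k-1}'|\le3R^2\bar g_{k-1}\sigma_0$. Also, node $k-1$ is a filter or is zero. By the choice of $\underline g_k$, on this interval and until the next event of node $k$,

$$|z_{k-1}-z_{k-1}(s_0)|\le\beta b/20,\qquad|p_k-r|\le\beta b/20 .$$

Thus $z_k$ moves in the direction of $r$ at speed at least $\underline g_k\beta b/2$, while its sampling error stays below $Rb$. Its next event $s_1$ must occur before $s_0+\tau$.

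Let $\hat b=b_k(s_1^-)\ge b$. The jump of $\tilde z_k$ at $s_1$ has size $\alpha(r^2+\hat b^2)^{1/2}$, up to an error $\beta\hat b/20$. The upper bound comes from the left limit at $s_1$. The lower bound comes from the event condition, because a simultaneous event of $w$ can only raise the threshold.

The new offset $r^+$ consequently satisfies

$$\Big|\frac{|r^+|}{\hat b}-F\Big(\frac{|r|}{\hat b}\Big)\Big|\le\frac\beta{10},\qquad F(y)=\alpha\sqrt{1+y^2}-y .$$

Here we used that $F$ maps $[0,\alpha+\beta/2]$ into $[3\beta/2,\alpha]$. This follows from $-1\le F'<0$, $F(0)=\alpha$, and $F(\alpha)\ge0.4\alpha^3=2\beta$.

The jump is smaller than $\hat b$, so the new scale $b^+$ satisfies $|b^+-\hat b|\le\beta\hat b$. Hence

$$\beta\le\frac{1.4\beta}{1+\beta}\le\frac{|r^+|}{b^+}\le\frac{\alpha+\beta/10}{1-\beta}\le\alpha+\frac\beta2,$$

which proves (9). More than one time unit into an epoch, the latest event of node $k$ has $\sigma_0=\sigma$. At such times every oscillator satisfies

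$$|p_k|\ge a\sigma.\tag{10}$$

These estimates also show that, for an oscillator, $|p_k|$ and $|z_k-\tilde z_k|$ never exceed $b_k/5$. Let $Y_k=1+\sup|z_k|/\sigma$. Since $b_k\le\beta(|\tilde z_k|+\sigma)$, we get $Y_k\le2Y_{k-1}$ for oscillators.

A filter starts at zero and obeys $z_k'=g_k(\tilde z_{k-1}-z_k)+O(\eta^2)\sigma$, so $Y_k\le Y_{k-1}+o(1)$. Thus $Y_k\le R/2+o(1)$ for every $k$, which is (P1) with a margin.

*Step 3: Mean squares add.* In Steps 3 and 4 we work within one epoch and divide the signals by $\sigma$. Let $J$ be an interval starting at least two time units into the epoch, with $1\le|J|\le2T$. Write $\langle\cdot\rangle$ for the average over $J$. By (8), the gains are constant on $J$ up to $o(1)$.

Fix $k\le\ell$. The total variation of $\tilde z_{k-1}$ on $J$ exceeds that of $z_{k-1}$ by at most $2R$. It is therefore at most $2R+3R\bar g_{k-1}|J|$. Substituting $p_k=z_k'/g_k+o(1)$, with $g_k$ frozen, and integrating by parts gives

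$$|\langle\tilde z_{k-1}p_k\rangle|\le7R^2\bar g_{k-1}/\underline g_k+o(1)\le a^2/100 .$$

Now $\tilde z_k^2=\tilde z_{k-1}^2+p_k^2-2\tilde z_{k-1}p_k$, and at least $k/3$ of the first $k$ nodes are oscillators. By (10), $\langle\tilde z_k^2\rangle\ge(\frac13-\frac1{50})ka^2$. Hence every filter $k\le\ell$ satisfies

$$\langle z_k^2\rangle\ge0.3\,ka^2.\tag{11}$$

Its mean is small, because $\tilde z_k=-\sum_{j\le k}p_j$ gives

$$|\langle z_k\rangle|\le\sum_{j\le k}2R/\underline g_j+o(1)\le a/10 .$$

As $k\ge2$, its variance on each unit subinterval of $J$ is at least $a^2/2$. On a unit interval, Wirtinger's inequality states that $\int(z')^2\ge\pi^2\operatorname{Var}z$. Disjoint unit intervals cover at least half of $J$, so $\langle(z_k')^2\rangle\ge2a^2$.

Define $v_k=g_kp_k/\sigma$. The last estimate for filters and (10) for oscillators give

$$\langle v_k^2\rangle\ge a^2,\qquad1\le k\le\ell.\tag{12}$$

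*Step 4: The line stores the recent past.* Call $J=[s_1,s_2]$ *late* if it starts at least $T$ into its epoch and $0\le|J|\le2T$. Freeze the gains at $s_1$. Put $\zeta_{\ell-2}=\tilde z_{\ell-2}$ and solve

$$\zeta_k'=g_k(\zeta_{k-1}-\zeta_k),\qquad\zeta_k(s_1-T)=0,\qquad k\ge\ell-1 .$$

All these nodes are filters. Their signals $z_k$ obey the same uniformly exponentially stable triangular system with an $o(1)$ perturbation. Hence $z_k=\zeta_k+o(1)$ and $v_k=\zeta_k'+o(1)$ on $[s_1-T/2,s_2]$.

A first-order lag started at zero does not increase the supremum norm. Apply this to $\zeta_k$ for $k\ge\ell-1$, then to $\zeta_k'$ for $k\ge\ell$, and then to $\zeta_k''$ for $k>\ell$. We obtain

$$|\zeta_k|\le R,\qquad|\zeta_k'|\le2R\bar g_\ell\le M,\qquad|\zeta_k''|\le M,\qquad k\ge\ell .$$

Suppose $|J|\ge T$. Square the identity $\zeta_{k-1}'=\zeta_k'+\zeta_k''/g_k$ and average over $J$. The cross term is the derivative of a bounded function, so its average is $o(1)$. Summing along the line gives

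$$|\langle v_k^2\rangle-\langle v_\ell^2\rangle|\le\frac{M^2}{\gamma^2m}+o(1)\le\frac{a^2}5+o(1),\qquad k>\ell.\tag{13}$$

Next take $J=\{s\}$, where $s$ ends the epoch. Let $\tau_k=\sum_{\ell<j\le k}1/g_j$ and $H=\tau_{\ell+m}\in[1,1/\gamma]$. Since $\zeta_{k-1}=\zeta_k+\zeta_k'/g_k$, Taylor's formula shows that $\zeta_k(\cdot)$ and $\zeta_{k-1}(\cdot-1/g_k)$ differ by at most $M/(2g_k^2)$. Iterating gives

$$|\zeta_k(s)-\zeta_\ell(s-\tau)|\le\frac{2M}{\gamma^2m},\qquad\tau\in[\tau_{k-1},\tau_k].$$

The corresponding squares differ by at most $4RM/(\gamma^2m)\le a^2/5$. By (P2), $1/(Hg_k)\le2/m$. Using (11) on $[s-H,s]$, we find

$$\frac2m\sum_{k>\ell}\zeta_k(s)^2\ge\frac1H\int_{s-H}^s\zeta_\ell^2-\frac{a^2}5\ge0.6Da^2-\frac{a^2}5-o(1).$$

Thus $\frac1m\sum_{k>\ell}\tilde z_k^2\ge Da^2/4\ge16/\alpha^2$, whether or not these filters broadcast at $s$. So $h_w\ge4$, and $w$ has moved at least $3$ in the direction of $-\tilde w$. Together with $|w|\le R$, this proves (P3).

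*Step 5: Adaptation preserves the gain bounds.* Equations (6) give $((qg_k)^3)'=\kappa_kv_k^2(q^3)'$. Therefore

$$G_k(s):=\frac{g_k(s)^3}{\kappa_k}=\frac1{q(s)^3}\Big[a^2q(0)^3+\int_0^sv_k^2\,d(q^3)\Big].\tag{14}$$

This is a weighted average of $a^2$ and the bounded function $v_k^2$.

Discard the first $T$ time units of each epoch, and cut the remainder into late intervals with lengths in $[T,2T]$. Discard the current epoch entirely if it has lasted less than $2T$.

The density $(q^3)'=3q\sigma^2$ is nondecreasing. Hence a completed epoch loses at most a fraction $2\eta T/\alpha$ of its mass. By (8), the current epoch loses mass $O(\eta T)q(s)^3$. The total discarded weight in (14) is thus $o(1)$.

On each remaining interval, the density is constant up to a factor $1+o(1)$. Equations (12) and (13) now give

$$G_k\ge a^2-o(1)\quad(k\le\ell),\qquad|G_k-G_\ell|\le a^2/4\quad(k>\ell).$$

For $k\le\ell$, it follows that $g_k\ge(2-o(1))\underline g_k$. The second equation of (8) gives $g_k\le4R^2\kappa_k<\bar g_k$.

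For the line, $|v_\ell|\le M$ implies $G_\ell\le M^2$. Hence, for $j,k>\ell$,

$$1.4\gamma^3m^3\le g_k^3\le\tfrac58m^3,\qquad g_j^3\le2g_k^3 .$$

This is (P2) with a margin. ∎

### B. Realization on an Undirected Graph

The cascade needs one-way influence, whereas the edges of $\mathcal G$ act in both directions. We replace each node by a class of agents. Unequal class sizes suppress the reverse forces, and unequal degrees suppress the reverse influence on thresholds.

*Proof of Theorem 2.* Let $\phi_\infty=\sup\phi$ and $\rho=B^TPB>0$. Choose a rational $\alpha\in(0,1/10]$ with $8\phi_\infty\alpha^2\le1$, and fix $\eta$ from Lemma 2. We will choose, in this order, a large integer $Q$ with $\beta^2Q/2$ integral, a small $\epsilon>0$, and a large $\Lambda$.

*The graph.* Take classes $Z_0,W^+,W^-$ of size $U$, and classes $Z_k^\pm$ of size $U/Q^k$ for $1\le k\le\ell+m$. Write $Z_0^\pm=Z_0$. Join classes by biregular bipartite graphs as follows.

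| Type | Classes | Edges per pair of classes |
|---|---|---|
| Chain | $Z_{k-1}^\pm$, $Z_k^\pm$, equal signs | $QU$ if $k$ is an oscillator, $U$ otherwise |
| Anchor | $Z_0$, $W^\pm$ | $U$ |
| Sensing | $Z_k^\pm$, $W^\pm$, all four sign pairs, $k$ an oscillator | $\beta^2QU/2$ |
| Sensing | $Z_k^\pm$, $W^\pm$, all four sign pairs, $k>\ell$ | $Q^2U$ |

Add a regular graph inside each class other than $Z_0$, so that the total degrees in oscillator classes, filter classes, and $W^\pm$ are, respectively,

$$\Big\lceil\frac{Q^{k+1}}{4\phi_\infty\alpha^2}\Big\rceil,\qquad Q^{k+3},\qquad\Big\lceil\frac{2mQ^2}{4\phi_\infty\alpha^2}\Big\rceil.\tag{15}$$

For large $Q$, these numbers exceed the degrees supplied by the table. No degree depends on $U$, so all the required simple graphs exist when $U$ is a sufficiently large multiple of $2Q^{\ell+m}$.

Keep one connected component. It meets every class and has the same neighbor counts, which are all that we use below.

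*Rates and initial data.* Let $n_k$ be the number of neighbors that an agent of $Z_k^\pm$ has in $Z_{k-1}^\pm$. Set

$$\big(\kappa_{ij},c_{ij}(0)\big)=\begin{cases}\big(\kappa_k,\ q(0)g_k(0)\big)/(\rho n_k)&\text{on chain edges between levels }k-1,\ k,\\ \big(\eta,\ \eta q(0)\big)/\rho&\text{on anchor edges},\\ \big(\epsilon,\ \epsilon q(0)\big)&\text{on all other edges}.\end{cases}$$

Start $Z_k^\pm$ at $\pm z_k(0)B/\rho$, $W^\pm$ at $\pm\Lambda B/\rho$, and $Z_0$ at zero.

The flow and the simultaneous broadcasts preserve this symmetry. Agents in one class have equal states, opposite classes have opposite states, and $Z_0$ stays at zero.

*Reduction to the cascade.* Put $\chi_i=e^{-At}x_i$. Its sample $\tilde\chi_i=e^{-At}\tilde x_i$ is constant between events, and

$$\dot\chi_i=e^{-At}BB^TPe^{At}\sum_{j\in\mathcal N_i}c_{ij}(\tilde\chi_j-\tilde\chi_i).\tag{16}$$

Let $z_k$ and $w$ be the values of $B^TP\chi_i$ on $Z_k^+$ and $W^+$, and let $\chi_i^\perp=(I-BB^TP/\rho)\chi_i$. Define $q$, $g_k$, and $s$, with $s(0)=0$, by

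$$\dot q=\sigma^2,\qquad\tfrac d{dt}(qg_k)=\kappa_kp_k^2,\qquad\dot s=q .$$

Then (6) holds. We claim that these signals form an execution on all of $[0,t^*)$, and that

$$t\le\Lambda^{-1/2},\qquad\|\chi_i^\perp\|\le\sigma.\tag{17}$$

Suppose first that (17) and the bounds of Lemma 2 hold on an initial interval, allowing the upper bounds to be doubled. Then all $\chi_i$ and $\tilde\chi_i$ are $O(\sigma)$. From now on, $o(1)$ refers to $\Lambda\to\infty$ with the graph and rates fixed. The constants in $O(\cdot)$ are independent of $Q,\epsilon,\Lambda$ once $\Lambda$ is large.

By (17), $e^{\pm At}=I+o(1)$ and $e^{-\kappa_{ij}\varrho t}=1+o(1)$. Integrating (2) gives

- $\rho n_kc_{ij}=(g_k+o(1))q$ on chain edges,
- $\rho c_{ij}=(\eta+o(1))q$ on anchor edges,
- $c_{ij}=O(\epsilon q)$ on all other edges.

An agent at level $k-1$ has only $n_k/Q$ neighbors in an adjacent class at level $k$. Thus (16) gives the dynamics in (5), with errors at most

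$$\big[O(1/Q)+O(\epsilon\max_id_i)+o(1)\big]\sigma .$$

Every gain is at least $c_{ij}(0)/2$, so $\phi(c_{ij})=\phi_\infty+o(1)$. Also $\mu=o(\sigma^2)$, and $|\hat e_i|$ equals the scalar sampling error up to $o(\sigma)$. The squared threshold in (3) is therefore

$$\frac1{4\phi_\infty d_i}\sum_{j\in\mathcal N_i}p_{ij}^2+o(\sigma^2).$$

The identity $(z-w)^2+(z+w)^2=2(z^2+w^2)$ and the table give

$$\sum_{j\in\mathcal N_i}p_{ij}^2=\begin{cases}Q^{k+1}(p_k^2+b_k^2)+O(Q^k)\sigma^2&\text{for oscillator }k,\\O(Q^{k+2})\sigma^2&\text{for filter }k,\\2Q^2\sum_{k>\ell}(\tilde z_k^2+\sigma^2)+O(Q)\sigma^2&\text{for }W^\pm.\end{cases}$$

By (15), each threshold differs from its nominal value by $[O(Q^{-1/2})+o(1)]\sigma$. At an event instant, this estimate holds with $\sigma(s^-)$ in the error term for every round of broadcasts, because each held value is a present or past state. Choose $Q$, $\epsilon$, and $\Lambda$ so that the total errors are below $\eta^2\sigma$.

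Next we improve (17). Equation (16) gives $(\chi_i^\perp)'=o(\sigma)$, and Lemma 2 gives $\int_0^s\sigma\le2R\sigma(s)/\eta$. Since $\chi_i^\perp(0)=0$, we obtain $\chi_i^\perp=o(\sigma)$.

In epoch $j=0,1,\dots$, the amplitude is $\sigma_j\ge2^j\Lambda$, and $q^2$ increases by at most $2R\sigma_j^2/\eta$. The epoch's duration in the original time is thus

$$\Delta t=\frac{\Delta q}{\sigma_j^2}\le\frac{\sqrt{2R/\eta}}{\sigma_j}.$$

Summing gives

$$t\le2\sqrt{2R/\eta}\,/\Lambda.\tag{18}$$

For large $\Lambda$, both inequalities in (17) therefore hold with a margin.

Now suppose the claim holds before some $t_1<t^*$. The estimates above show that the events at $t_1$ meet the requirements of an execution. Lemma 2 then applies through $t_1$. By continuity, its doubled bounds persist slightly beyond $t_1$, and hence so does the claim. The same argument starts at $t_1=0$, so the claim holds on $[0,t^*)$.

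*Escape.* By (18), $t^*<\infty$. If there were only finitely many epochs, then $\sigma$, $q$, the states, and the gains would be bounded, contrary to Lemma 1. Hence there are infinitely many epochs, and $\sigma\to\infty$.

The disagreement between $W^+$ and $Z_0$ is therefore unbounded. By (8), $q\to\infty$, so the anchor gains diverge. ∎

**Remark 2.** Theorem 2 includes $\delta=0$ in [1] and every constant weight. In the fixed-gain rule of [3], a universal relative threshold is safe. Under (2) and (3), no universal relative threshold is safe, however small. Neither leakage nor the term $\mu e^{-\nu t}$ prevents the escape.

**Remark 3.** The graph is far too large to simulate, and the initial states and gains are specially chosen. The theorem rules out a guarantee for all networks and initial data. It does not assert divergence from an open set of initial data.

## V. Triggering Functions without Adaptive Gains

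The construction has very uneven rates and degrees. Without leakage, both features are unavoidable. We also show that one further piece of local information allows the gains to be removed. Using the local-degree weights of [12], define

$$f_i=\|\hat e_i\|^2-\theta\sum_{j\in\mathcal N_i}\frac{\|p_{ij}\|^2}{\max\{d_i,d_j\}}-\mu e^{-\nu t}.\tag{19}$$

Lemma 1 and inequality (4) hold for (19) with the same proofs.

**Theorem 3.** Suppose that Assumption 1 holds and all $\varrho_{ij}=0$. Every solution is Zeno-free, $\xi\to0$, and the gains converge, in each of the following cases:

(i) the trigger is (3) with a constant $\phi>\kappa_{\max}/\kappa_{\min}$;

(ii) the trigger is (3) with a constant $\phi>\max_{i,\,j\in\mathcal N_i}d_j/d_i$;

(iii) the trigger is (19) with $0<\theta<1/4$.

*Proof.* For (i), put $S_i=\sum_{j\in\mathcal N_i}c_{ij}/\kappa_{ij}$. By (3),

$$2C_i\|\hat e_i\|^2\le\frac{\kappa_{\max}S_i}{\phi d_i}\Big(\frac12\dot S_i+2\mu e^{-\nu t}\Big).$$

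Consider

$$V_2=V_0+\sum_{\mathcal E}\frac{c_{ij}^2}{2\kappa_{ij}}-\sum_i\frac{\kappa_{\max}S_i^2}{4\phi d_i}-\omega_0S+\omega_7 .$$

By Cauchy–Schwarz, the sum over $i$ is at most $\kappa_{\max}/(\phi\kappa_{\min})<1$ times the sum over $\mathcal E$. For large $\omega_7$, the function $V_2$ therefore dominates a positive multiple of $1+\|\xi\|^2+\sum_{\mathcal E}c_{ij}^2$. Inequality (4) gives $\dot V_2\le-\|\xi\|^2+\omega_8\psi V_2$. Hence $V_2$ is bounded and $\xi\in L^2$, and Lemma 1 applies.

In cases (ii) and (iii), the expression (19) is nonpositive for some $\theta<1/4$. We use the contradiction argument customary in high-gain adaptive control [13].

Suppose the set $\mathcal E_1$ of edges with unbounded gains on $[0,t^*)$ is nonempty. On all other edges $p_{ij}\in L^2$, so their contribution $u^0$ to the input lies in $L^2$.

Let $\mathcal L_1(t)$ be the Laplacian with weights $c_{ij}$ on $\mathcal E_1$. Eventually its kernel is fixed, and $\Pi=\mathcal L_1^\dagger\mathcal L_1$ is a fixed orthogonal projection. The pseudoinverse satisfies

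$$\tfrac d{dt}\mathcal L_1^\dagger=-\mathcal L_1^\dagger\dot{\mathcal L}_1\mathcal L_1^\dagger\le0,\qquad\mathcal L_1^\dagger\to0\quad(t\to t^*).$$

We omit Kronecker products with identity matrices. Put $v=\Pi(y+\hat e)$, so that $p_{ij}=v_i-v_j$ on $\mathcal E_1$. Summing (19) gives, for an integrable function $\psi_1$,

$$\|\hat e\|^2\le2\theta\sum_{\mathcal E_1}\frac{\|v_i-v_j\|^2}{\max\{d_i,d_j\}}+\psi_1\le4\theta\|v\|^2+\psi_1 .$$

Let $V_3=\xi^T(\mathcal L_1^\dagger\otimes P)\xi\ge0$, and note that $2y^Tv=\|\Pi y\|^2+\|v\|^2-\|\Pi\hat e\|^2$. Once $\|\mathcal L_1^\dagger\|\le1/2$, we obtain

$$\begin{aligned}\dot V_3&\le y^T\mathcal L_1^\dagger y-2y^Tv-2y^T\mathcal L_1^\dagger u^0\\&\le-(1-4\theta)\|v\|^2+\psi_1+\tfrac12\|u^0\|^2 .\end{aligned}$$

Thus $v\in L^2$, so the gains on $\mathcal E_1$ are bounded, a contradiction.

All gains are therefore bounded, and $\Theta$ and $\|\hat e\|^2$ are integrable. By (4), $\xi$ is bounded and lies in $L^2$. Lemma 1 finishes the proof. ∎

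**Remark 4.** For equal rates or regular graphs, any constant $\phi>1$ suffices. This is within a factor of four of the best possible condition. Indeed, take two single integrators with $x_1(0)=-x_2(0)\ne0$ and $\phi<1/4$. Each event multiplies $|\tilde x_1|$ by at least $\phi^{-1/2}-1>1$. The same example rules out $\theta>1$ in (19).

## VI. Conclusion

For stabilizable single-input agents with $B\neq0$, a positive, continuous, nondecreasing weight makes the leakage-free Cheng–Li protocol valid for all connected undirected graphs, rates, and initial data exactly when it is unbounded. Linear growth can be replaced by arbitrarily slow growth, while any saturation permits a finite escape time. Without leakage, a common adaptation rate or knowledge of neighbors' degrees allows the gains to be removed from the triggering function. It remains open how fast the smallest safe constant weight grows with the number of agents.
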